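# High-Resolution Image Reconstruction: Sharp Limits on Displacement Errors in the Bose–Boo Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multisensor image reconstruction usually admits any displacement error below half a pixel. We determine how much information such errors can destroy. The setting is the Bose–Boo matrix with the Neumann boundary condition, for an $L\times L$ array with $L$ even and an $n\times n$ image with $n=LN$, $N\ge2$. The smallest error that enlarges the null space is $(1+O(1/N))\pi/(2n)$, and for $L=2$ we find it exactly. For errors bounded by $\delta\in[\pi/(2n),1/2)$, the largest relative response of the perfect array to an image that a displaced array cannot see has exact order $\nu=\min\{\delta^2,\delta/L\}$. In the same range, the best cosine transform preconditioner for Tikhonov regularization with parameter $\alpha$ has worst-case condition number of exact order $1+\nu^2/\alpha$. For $L=2$, independent uniform errors create a blind frequency with probability at least $5/18-o(1)$ as $\delta\to0$, and every nonsingular system can be solved directly in $O(n^2\log n)$ operations.

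**Key words.** High-resolution image reconstruction, displacement error, $\mathrm{env}_{\ell^1}$/TV model, null space, cosine transform preconditioner.

## 1. Introduction

A multisensor camera records one scene with $L^2$ low-resolution sensors at different subpixel positions. In the model of Bose and Boo [1], the interlaced readings are a noisy version of $A_\varepsilon u$. Here $u$ is the $n\times n$ high-resolution (HR) image, and the *pattern* $\varepsilon$ lists the two displacement errors of each sensor, in HR pixels. The standing assumption is that the largest error $|\varepsilon|$ is below $1/2$.

Long, Lu, Shen and Xu [6] reconstruct $u$ from data $c$ by the $\mathrm{env}_{\ell^1}$/TV model

$$\min_{u\in[0,255]^{n\times n}}\ \mathrm{env}_{\tau\|\cdot\|_1}(A_\varepsilon u-c)+\mu\|u\|_{\rm TV},\tag{1}$$

whose fidelity term is the Moreau envelope of the $\ell^1$-norm. Displacement errors enter their work in three ways. Their Theorem 6.2 states that their algorithm converges to the ideal image for all admissible errors, although the proof gives convergence to a minimizer of (1). Their experiments show little sensitivity to the errors. Finally, their algorithm is motivated by the lack of a fast transform method for inverting $A_\varepsilon^TA_\varepsilon$. We ask how far each of these three points can be taken.

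The closest earlier results treat the errors as a small perturbation. Ng, Chan, Chan and Yip [8] proved that cosine transform preconditioners cluster the spectrum of the regularized normal equations when the errors are sufficiently small. Ng and Bose [7] studied the resulting convergence rate, and [6] uses their estimate $\|A_\varepsilon-A_0\|\le4|\varepsilon|/L$. For $L=2$ the least singular value of $A_0$ is $\sin^4(\pi/2n)$, so this estimate guarantees invertibility only for errors of order $n^{-4}$. The null space of the undisplaced box filter is described in [3]. For band-limited scenes, shifted sensors have been studied through generalized sampling [4, 9, 10]. In one dimension, Kadec's theorem and its discrete form give a tolerance independent of the number of samples [5, 11].

Our first contribution is to show that the Bose–Boo matrix has no such tolerance, and to find its threshold. Define $\delta_n\in(0,1/2)$ by

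$$\frac{4\delta_n}{1-4\delta_n^2}=\sin\frac{2\pi}{n},\tag{2}$$

and let $\delta^*:=\inf\{|\varepsilon|:\ker A_\varepsilon\ne\ker A_0\}$. For the Neumann boundary condition, even $L$, and $n=LN$ with $N\ge2$, Theorem 4.2 gives

$$\Big(1-\frac2N\Big)\frac{\pi}{2n}\le\delta^*\le\delta_n<\frac{\pi}{2n},\qquad\text{with }\delta^*=\delta_n\text{ if }L=2.$$

For a $2\times2$ array and a $256\times256$ image, the threshold is about $0.0061$ pixel.

Our second contribution is the size of the loss beyond the threshold. Let

$$\Lambda(\delta):=\sup\{\|A_0u\|:\ \|u\|\le1,\ A_\varepsilon u=0\text{ for some }|\varepsilon|\le\delta\}.$$

In the same setting, for $\delta_n\le\delta<1/2$, Theorem 3.4 gives

$$\frac{\nu}{160}\le\Lambda(\delta)\le12\nu,\qquad \nu:=\min\{\delta^2,\delta/L\}.$$

Thus for a fixed array the loss is quadratic in the errors, whereas the estimate of [7] gives a linear bound. This supports the insensitivity observed in [6] and shows where it ends. It also determines the best worst-case performance of cosine transform preconditioners.

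Section 2 puts the system in block triangular form. Section 3 constructs invisible images, and Section 4 locates the threshold. Section 5 treats random errors in a $2\times2$ array. Section 6 applies the results to model (1) and to fast solvers, and Section 7 concludes.

## 2. The Structure of the Bose–Boo Matrix

Throughout, $L\ge2$ is even, $N\ge2$ and $n=LN$. Images may be complex, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. As in the experiments of [6], every sensor may be displaced.

Extend the errors $\varepsilon^x_{p,q},\varepsilon^y_{p,q}$ with period $L$ in both indices. Row $(j,k)$ of $A_\varepsilon$ is the tensor product of the two filters of length $L+1$,

$$\tfrac1L\big[\tfrac12-\epsilon,\,1,\dots,1,\,\tfrac12+\epsilon\big],\qquad \epsilon=\varepsilon^x_{j,k}\ \text{ and }\ \epsilon=\varepsilon^y_{j,k},$$

centered at pixel $(j,k)$. The Neumann boundary condition sets $u(1-j)=u(j)$ and $u(n+j)=u(n+1-j)$ in each variable.

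Define the one-dimensional operators

$$(Su)(j):=\frac1L\sum_{m=1-L/2}^{L/2}u(j+m),\qquad 0\le j\le n,$$

$$(Mv)(j):=\frac{v(j)+v(j-1)}2,\qquad (Dv)(j):=\frac{v(j)-v(j-1)}2,\qquad 1\le j\le n.$$

The filter above is $(M+2\epsilon D)S$, a factored form of the splitting used in [2, 6]. With the multiplication operators $a:=2\varepsilon^x$ and $b:=2\varepsilon^y$, we obtain

$$A_\varepsilon=P\,(S\otimes S),\qquad P:=M\otimes M+a\,(D\otimes M)+b\,(M\otimes D)+ab\,(D\otimes D).\tag{3}$$

Let $\Xi_n:=\{\pi\ell/n:0\le\ell<n\}$, and put

$$c_\xi(j):=\cos\xi(j-\tfrac12),\qquad s_\xi(j):=\sin\xi(j-\tfrac12),$$

$$\omega(\xi):=\frac{\sin(L\xi/2)}{L\sin(\xi/2)},\qquad h(\xi):=\omega(\xi)\cos\frac\xi2,\qquad g(\xi):=\omega(\xi)\sin\frac\xi2,$$

with $\omega(0)=1$. For $\xi\in\Xi_n$,

$$(Sc_\xi)(j)=\omega(\xi)\cos\xi j,\qquad MSc_\xi=h(\xi)c_\xi,\qquad DSc_\xi=-g(\xi)s_\xi.\tag{4}$$

The $c_\xi$ with $\xi\in\Xi_n$ are orthogonal. So are the $s_\xi$ with $\xi\in\Xi_n\cup\{\pi\}$, and $\|s_\xi\|=\|c_\xi\|$ for $0<\xi<\pi$. The normalized products $c_\xi\otimes c_\eta$ form the *cosine basis*, which diagonalizes $A_0$. Since $h$ and $\omega$ have the same zeros in $\Xi_n$,

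$$\ker A_0=\ker(S\otimes S)\subseteq\ker A_\varepsilon.$$

The vectors $(\cos\xi j)_{j=0}^n$, $\xi\in\Xi_n$, form a basis of

$$\mathcal V_n:=\Big\{v\in\mathbb C^{\{0,\dots,n\}}:\ \sum_{j=1}^n(-1)^j(Dv)(j)=0\Big\}.$$

Indeed, they belong to this $n$-dimensional space because $s_\xi\perp s_\pi$, and their images under $M$ are independent. Hence $S$ maps into $\mathcal V_n$, and $\ker A_\varepsilon=\ker A_0$ whenever $P$ is injective on $\mathcal V_n\otimes\mathcal V_n$. For $L=2$, the map $S:\mathbb C^n\to\mathcal V_n$ is bijective.

We next reduce $P$ to blocks of order $L^2$. Let $\widehat P$ be the operator $P$ with $n$ replaced by $L$. Put $W_1:=\mathcal V_L$, and for $z^N=1$, $z\ne1$, put

$$W_z:=\{V\in\mathbb C^{\{0,\dots,L\}}:V(L)=zV(0)\}.$$

Without a boundary, periodic sampling patterns lead to a block diagonal system [4, 9]. The following lemma shows that the Neumann condition leaves a triangular one.

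**Lemma 2.1.** *The operator $P$ is invertible on $\mathcal V_n\otimes\mathcal V_n$ if and only if $\widehat P$ is invertible on $W_z\otimes W_w$ for all $N$-th roots of unity $z,w$.*

*Proof.* Define

$$(F_zv)(p):=\sum_{m=0}^{N-1}z^{-m}v(p+mL),$$

with $0\le p\le L$ for vectors indexed from $0$, and $1\le p\le L$ for vectors indexed from $1$. On the latter, the family $(F_z)_z$ is an invertible discrete Fourier transform. The periodicity of $a$ and $b$ gives

$$(F_z\otimes F_w)P=\widehat P(F_z\otimes F_w).\tag{5}$$

For $z\ne1$, let $U_z$ be the $L$-dimensional space of vectors on $\{0,\dots,n\}$ with $v(j+L)=zv(j)$. Then $F_z$ maps $U_z$ bijectively onto $W_z$, and every other $F_{z'}$ annihilates $U_z$. The map $F_1:\mathbb C^{n+1}\to\mathbb C^{L+1}$ is onto, so counting dimensions gives $\ker F_1=\bigoplus_{z\ne1}U_z$.

Since $L$ is even, $v\in\mathcal V_n$ if and only if $F_1v\in\mathcal V_L$. Choose a complement $U_1$ of $\ker F_1$ in $\mathcal V_n$. Then $F_1$ maps $U_1$ bijectively onto $W_1$.

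The operator (5) vanishes on $U_{z'}\otimes U_{w'}$ unless $z'\in\{z,1\}$ and $w'\in\{w,1\}$. Order the pairs $(z,w)$ in three groups, according to whether two, one or none of their entries equal $1$. The system is then block triangular, and block diagonal within each group. Its diagonal blocks are the restrictions of $\widehat P$ to $W_z\otimes W_w$, composed with bijections. □

In one dimension no admissible error enlarges the null space. If $(M+aD)v=0$ and $|a|<1$, then $(-1)^jv(j)$ is a multiple of a positive vector, which for $v\in\mathcal V_n$ forces $v=0$. The effects below are therefore two-dimensional.

## 3. Invisible Images

In this section we determine the order of $\Lambda(\delta)$. We start with a perturbation bound that becomes small on images to which $A_0$ responds weakly.

**Proposition 3.1.** *If $|\varepsilon|\le\delta<1/2$, then for every $u$,*

$$\|(A_\varepsilon-A_0)u\|^2\le12\delta^2\min\{\|A_0u\|\,\|u\|,\ 2L^{-2}\|u\|^2\}.\tag{6}$$

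*Consequently,*

$$\tfrac12\|A_0u\|-6\nu\|u\|\le\|A_\varepsilon u\|\le\tfrac32\|A_0u\|+6\nu\|u\|.\tag{7}$$

*Proof.* At each pixel $a^2+b^2+a^2b^2\le12\delta^2$. Apply the Cauchy–Schwarz inequality to the last three terms of $P$ at each pixel, sum, and use (4). If $\hat u$ denotes the coefficients of $u$ in the cosine basis, this gives

$$\|(A_\varepsilon-A_0)u\|^2\le12\delta^2\sum_{\xi,\eta\in\Xi_n}\big[g(\xi)^2\omega(\eta)^2+h(\xi)^2g(\eta)^2\big]\,|\hat u(\xi,\eta)|^2.$$

The bracket is at most $2/L^2$, because $|g|\le1/L$ and $|h|\le|\omega|\le1$. It is also at most $\omega(\xi)^2\omega(\eta)^2$.

As $L/2$ is an integer, $|\sin(L\xi/2)|\le\frac L2|\sin\xi|$. Thus $|\omega(\xi)|\le|\cos(\xi/2)|$, so $\omega^2\le|h|$ and the bracket is at most $|h(\xi)h(\eta)|$. A second use of Cauchy–Schwarz proves (6).

The square root of the right side of (6) is at most $\frac12\|A_0u\|+6\delta^2\|u\|$, and also at most $6(\delta/L)\|u\|$. This proves (7). □

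To construct examples, we first lift plane waves through $S$.

**Lemma 3.2.** *If $\xi\in(2\pi/n)\mathbb Z$ and $\omega(\xi)\ne0$, there is a vector $u_\xi\in\mathbb C^n$ with $(Su_\xi)(j)=e^{i\xi j}$ for $0\le j\le n$ and $\|u_\xi\|_\infty\le2/|\omega(\xi)|$.*

*Proof.* Let $\tilde s$ be the $L$-periodic sequence equal to $\sin\xi(j-\frac12)$ for $1-L/2\le j\le L/2$. Its sum over a period is zero. Put

$$u_\xi(j):=\omega(\xi)^{-1}\big(e^{i\xi(j-1/2)}-i\tilde s(j)\big),\qquad j\in\mathbb Z.$$

The moving averages in the definition of $S$ equal $e^{i\xi j}$. Moreover $u_\xi(1-j)=u_\xi(j)$ for $1\le j\le L/2$, and $u_\xi$ has period $n$. So the sequence satisfies the Neumann condition at both ends, at all indices that $S$ uses. □

The next lemma makes horizontal and vertical stripes cancel each other.

**Lemma 3.3.** *Let $\theta\in(2\pi/n)\mathbb Z$ with $0<\theta\le\pi/L$, and put $t:=\tan(\theta/2)$. Suppose that $0<a_0\le b_0<1$, $0\le r\le b_0$, and*

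$$\frac{4a_0b_0}{(1-a_0^2)(1-b_0^2)}=\sin^2\theta.\tag{8}$$

*Then there are a pattern of period $2$, with $|a|\le(a_0+r)/(1+a_0r)$ and $|b|=b_0$, and a real image $u\ne0$ such that*

$$A_\varepsilon u=0,\qquad \|A_0u\|\ge\frac{t\max\{t,r\}}{8\pi^2}\|u\|.$$

*Proof.* Equation (8) is equivalent to $(a_0+b_0t^2)(b_0+a_0t^2)=t^2(1-a_0b_0)^2$. Hence some $\gamma>0$ satisfies

$$a_0+b_0t^2=\gamma t(1-a_0b_0),\qquad t(1-a_0b_0)=\gamma(b_0+a_0t^2).\tag{9}$$

Since $t\le1$, we have $\gamma^2=(a_0+b_0t^2)/(b_0+a_0t^2)\le1$. Also $\gamma r\le\gamma b_0\le t$.

Let $\chi:=(-1)^{j+k}$ and

$$v(j,k):=e^{i\theta(j+k)}\big[(-1)^j+i\gamma(-1)^k\big].$$

Up to a nonzero factor, $(Pv)(j,k)$ equals

$$\chi(a+it)(1+ibt)+i\gamma(1+iat)(b+it).$$

For the checkerboard pattern $a=\chi a_0$, $b=-\chi b_0$, the real and imaginary parts vanish by (9).

We now change $v$ and $a$ together. Put $r_j:=(-1)^jr$, keep $b$, and set

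$$\tilde v(j,k):=(1+r_j)v(j,k),\qquad \tilde a:=\frac{a-r_j}{1-ar_j}.$$

Then $|\tilde a|\le(a_0+r)/(1+a_0r)$, and

$$(1\pm\tilde a)(1\pm r_j)=\frac{1-r^2}{1-ar_j}(1\pm a).$$

So each equation for $\tilde v$ with the pattern $(\tilde a,b)$ is a multiple of the corresponding equation for $v$ with $(a,b)$. The new pattern therefore annihilates $\tilde v$. By Lemma 3.2, $\tilde v=(S\otimes S)u$ for

$$u:=u_{\theta+\pi}\otimes u_\theta+r\,u_\theta\otimes u_\theta+i\gamma\,u_\theta\otimes u_{\theta+\pi}+i\gamma r\,u_{\theta+\pi}\otimes u_{\theta+\pi}.\tag{10}$$

Here $\omega(\theta)\ge2/\pi$ and $|\omega(\theta+\pi)|=t\,\omega(\theta)$. Consequently

$$\|u\|\le n\pi^2\Big(\frac1t+r+\frac\gamma t+\frac{\gamma r}{t^2}\Big)\le\frac{4\pi^2n}{t}.$$

The image $A_0u=(M\otimes M)\tilde v$ is a sum of four orthogonal plane waves. The first two have amplitudes $t\cos^2(\theta/2)$ and $r\cos^2(\theta/2)$, so $\|A_0u\|\ge\frac n2\max\{t,r\}$. Both matrices are real, so the real or the imaginary part of $u$ has the stated properties. □

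**Theorem 3.4.** *For $\delta_n\le\delta<1/2$ we have $\nu/160\le\Lambda(\delta)\le12\nu$. The lower bound is realized by a real image and a pattern of period $2$ with $|a|\le4/5$ and $|b|\le1/2$.*

*Proof.* The upper bound follows from (7).

If $\delta<\pi/n$, apply Lemma 3.3 with $\theta=2\pi/n$, $r=0$ and $a_0=b_0=2\delta_n\le\sqrt2-1$. Equation (8) is the square of (2). Since $t>\delta$, the ratio $\|A_0u\|/\|u\|$ is at least $\delta^2/(8\pi^2)$.

If $\delta\ge\pi/n$, let $\theta$ be the largest multiple of $2\pi/n$ not exceeding $\min\{2\delta,\pi/L\}$. Then $t\ge\theta/2\ge\frac12\min\{\delta,1/L\}$. Take $b_0=r=\delta$. Since $\sin^2\theta\le4\delta^2$, equation (8) has a solution $a_0\in(0,\delta]$. The resulting pattern has

$$|a|\le\frac{2\delta}{1+\delta^2}\le\min\Big\{2\delta,\frac45\Big\},\qquad |b|=\delta,$$

and the ratio is at least $\nu/(16\pi^2)\ge\nu/160$. □

## 4. The Displacement Threshold

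Theorem 3.4 shows that $\delta^*\le\delta_n$. We now prove that no pattern does much better than the checkerboard. As in Kadec's proof [5], we write the displaced system as an invertible system plus a perturbation of relative norm below one. To reach the sharp constant, we choose a different reference system in each block of Lemma 2.1.

**Lemma 4.1.** *Suppose that $d>0$ and*

$$(1+d\cot x)\Big(1+d\cot\big(\tfrac\pi L-x\big)\Big)<2\quad\text{for all }x\in\Big[\frac\pi n,\frac\pi L-\frac\pi n\Big].\tag{11}$$

*For each $N$-th root of unity $z$ there are a linear bijection $E:W_z\to\mathbb C^L$ and a matrix $T$ with $\|T\|<\sqrt2-1$ such that, for every $s\in[-d,d]$,*

$$M+sD=\kappa\,(I+\zeta T)E\quad\text{on }W_z,$$

*where the scalars $\kappa\ne0$ and $|\zeta|\le1$ depend on $s$.*

*Proof.* For $z=1$, take $E=M$, $T=dDE^{-1}$, $\kappa=1$ and $\zeta=s/d$. The basis $\cos\xi p$, $\xi\in\Xi_L$, shows that $\|T\|=d\cot(\pi/2L)$. This is less than $\sqrt2-1$ by (11) with $x=\pi/2L$.

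Let $z\ne1$. The space $W_z$ has the basis $e^{i\xi p}$, where $\xi\in(-\pi,\pi)$ and $e^{iL\xi}=z$. The largest and smallest of these frequencies are $\pi-2x$ and $-\pi+2(\pi/L-x)$, for some $x$ in the interval of (11). Put $\varphi_\xi:=\arctan(d\tan(\xi/2))$.

For positive $X,Y$, the inequality $(1+X)(1+Y)<2$ means that $\arctan X+\arctan Y<\pi/4$. Thus all $\varphi_\xi$ lie in an interval that contains $0$ and has length below $\pi/4$. Its midpoint $\varphi$ satisfies $|\varphi|<\pi/8$ and $|\varphi_\xi-\varphi|<\pi/8$.

Define $G_\pm:=e^{\mp i\varphi}(M\pm dD)$. Then

$$G_\pm e^{i\xi p}=\frac{\cos(\xi/2)}{\cos\varphi_\xi}\,e^{\pm i(\varphi_\xi-\varphi)}\,e^{i\xi(p-1/2)},$$

and the vectors $e^{i\xi(p-1/2)}$ form an orthogonal basis of $\mathbb C^L$. Hence $E:=G_++G_-$ is bijective. The matrix $T:=(G_+-G_-)E^{-1}$ is normal with eigenvalues $i\tan(\varphi_\xi-\varphi)$, so $\|T\|<\tan(\pi/8)=\sqrt2-1$.

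Write $s=(2\lambda-1)d$ with $\lambda\in[0,1]$. Since $G_\pm=\frac12(I\pm T)E$, the required identity holds with

$$2\kappa=\lambda e^{i\varphi}+(1-\lambda)e^{-i\varphi},\qquad 2\kappa\zeta=\lambda e^{i\varphi}-(1-\lambda)e^{-i\varphi}.$$

Finally, $\operatorname{Re}2\kappa=\cos\varphi>0$ and $|\kappa|^2-|\kappa\zeta|^2=\lambda(1-\lambda)\cos2\varphi\ge0$. □

**Theorem 4.2.** *For every even $L$ and every $N\ge2$,*

$$\Big(1-\frac2N\Big)\frac\pi{2n}\le\delta^*\le\delta_n<\frac\pi{2n}.$$

*For $L=2$, every $A_\varepsilon$ with $|\varepsilon|<\delta_n$ is nonsingular, and some $A_\varepsilon$ with $|\varepsilon|=\delta_n$ is singular.*

*Proof.* The upper bounds and the singular example follow from (2) and Theorem 3.4.

Suppose that $d:=2|\varepsilon|>0$ satisfies (11), and let $V\in W_z\otimes W_w$ with $\widehat PV=0$. Take $(E,T)$ and $(E',T')$ from Lemma 4.1 for $z$ and $w$, and put $f:=(E\otimes E')V$. Apply the lemma at each pixel $(p,q)$, with $s=a(p,q)$ in the first variable and $s=b(p,q)$ in the second. After division by the nonzero scalar factors,

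$$f+\zeta\,(T\otimes I)f+\zeta'(I\otimes T')f+\zeta\zeta'(T\otimes T')f=0,$$

where $\zeta,\zeta'$ are now functions of $(p,q)$ bounded by one. Therefore

$$\|f\|\le\big[(1+\|T\|)(1+\|T'\|)-1\big]\|f\|.$$

The bracket is less than one, so $f=0$ and $V=0$. Lemma 2.1 now gives $\ker A_\varepsilon=\ker A_0$.

It remains to check (11). Let $d=\pi\rho/n$ with $\rho\le1-2/N$, and write $x=\pi s/n$ with $1\le s\le N-1$. Since $\cot x<1/x$, the left side of (11) is at most

$$\Big(1+\frac\rho s\Big)\Big(1+\frac\rho{N-s}\Big)=1+\frac{\rho N+\rho^2}{s(N-s)}<2.$$

The last step uses $\rho N+\rho^2<N-1\le s(N-s)$.

For $L=2$, the left side of (11) equals $1+d^2+2d/\sin2x$. Its maximum is below $2$ exactly when $2d<(1-d^2)\sin(2\pi/n)$, that is, when $|\varepsilon|<\delta_n$. □

## 5. Random Displacement Errors

The patterns of Section 3 are specially chosen, while the experiments of [6] use independent uniform errors. In this section $L=2$, and we show that nearly invisible images also occur for a fixed fraction of random patterns.

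Call a real pair $(\xi,\eta)$ with $\sin\xi\sin\eta\ne0$ a *blind frequency* of $\varepsilon$ if $P$, acting on $\mathbb Z^2$, annihilates a nonzero array

$$e^{i(\xi j+\eta k)}\big[\gamma_1+\gamma_2(-1)^j+\gamma_3(-1)^k+\gamma_4(-1)^{j+k}\big].\tag{12}$$

The perfect array has no blind frequency.

A blind frequency affects all large image sizes. Round $\xi$ and $\eta$ to multiples of $2\pi/n$ and lift (12) by Lemma 3.2. The resulting image has $\|u\|=O(n)$, $\|A_\varepsilon u\|=O(1)$, and $\|A_0u\|$ of order $n$. After normalization, we obtain for all large even $n$ images with

$$\|u\|=1,\qquad\|A_\varepsilon u\|\le C/n,\qquad\|A_0u\|\ge1/C,$$

where $C$ depends on $\varepsilon$ but not on $n$.

Number the four sensors $1,2,3,4$ according as $(j,k)$ is (even, even), (odd, even), (even, odd) or (odd, odd). For sensor $m$, define $x_m,y_m$ by $\tanh x_m=(-1)^ja$ and $\tanh y_m=(-1)^kb$. Write $x_{lm}:=x_l-x_m$ and $y_{lm}:=y_l-y_m$, and put

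$$\Phi(\xi):=\sinh(x_{12}+i\xi)\sinh(x_{34}+i\xi),\qquad\Psi(\eta):=\sinh(y_{13}+i\eta)\sinh(y_{24}+i\eta),$$

$$\Gamma:=\sinh x_{13}\,\sinh x_{24}\,\sinh y_{12}\,\sinh y_{34}.$$

**Lemma 5.1.** *A real pair $(\xi,\eta)$ with $\sin\xi\sin\eta\ne0$ is a blind frequency if and only if $\Phi(\xi)\Psi(\eta)=\Gamma$.*

*Proof.* Applying $P$ to (12) gives one linear equation in $\gamma_1,\dots,\gamma_4$ per sensor. Up to a nonzero factor and a fixed ordering of the unknowns, its coefficient vector is $f_m\otimes f'_m$, where

$$f_m=(\cosh X_m,\sinh X_m),\qquad X_m=x_m+i(-1)^j\xi/2,$$

and $f'_m$ is defined in the same way from $y_m+i(-1)^k\eta/2$.

Write $[\cdot\,\cdot]$ for the $2\times2$ determinant. Up to sign, the determinant of the system is the classical cross-ratio expression

$$[f_1f_2][f_3f_4][f'_1f'_3][f'_2f'_4]-[f_1f_3][f_2f_4][f'_1f'_2][f'_3f'_4].$$

To check this, use scalings and linear changes of coordinates to reduce the generic case to $f_1=f_1'=(1,0)$, $f_4=f_4'=(0,1)$, and $f_m=(1,p_m)$, $f'_m=(1,q_m)$ for $m=2,3$. Both sides then equal $p_2q_3-p_3q_2$. Since $[f_lf_m]=\sinh(X_m-X_l)$, the expression is $\Phi(\xi)\Psi(\eta)-\Gamma$. □

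**Theorem 5.2.** *Let $L=2$, and let the eight errors be independent and uniform on $[-\delta,\delta]$, where $0<\delta<1/2$. The probability that a blind frequency exists is at most $1/2$, and it is at least $5/18-o(1)$ as $\delta\to0$.*

*Proof.* The eight variables $x_m,y_m$ are independent with a common density. Put $\Gamma_0:=\Phi(0)\Psi(0)$. Almost surely $\Gamma$ and $\Gamma_0$ are nonzero and have different moduli. Exchanging the labels $2$ and $3$ preserves the distribution and exchanges $\Gamma$ with $\Gamma_0$.

Since $|\sinh(x+i\xi)|\ge|\sinh x|$, a blind frequency requires $|\Gamma|\ge|\Gamma_0|$. This event has probability $1/2$.

The product $x_{12}x_{13}x_{24}x_{34}$ is negative when exactly one of $x_1,x_4$ lies between $x_2$ and $x_3$, which has probability $1/3$. The same holds independently for $y$. So $\Gamma$ and $\Gamma_0$ have the same sign with probability $4/9+1/9=5/9$. By the exchange symmetry, $\Gamma/\Gamma_0>1$ with probability $5/18$.

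Write $\varepsilon$ as $\delta$ times a uniform point of $[-1,1]^8$. Almost surely, as $\delta\to0$, we have $\Gamma=O(\delta^4)$ while $\Phi(0)$ and $\Psi(0)$ have exact order $\delta^2$. Hence, with probability $5/18-o(1)$,

$$\Gamma/\Gamma_0>1\quad\text{and}\quad|\Gamma|<\min\{1,|\Phi(0)|,|\Psi(0)|\}.\tag{13}$$

Assume (13), and let $Z(\xi,\eta):=1-\Gamma/(\Phi(\xi)\Psi(\eta))$. This continuous function has period $\pi$ in each variable, and $Z(-\xi,-\eta)=\overline{Z(\xi,\eta)}$. The numbers $\Phi(\pi/2)$ and $\Psi(\pi/2)$ are real with modulus at least one. So $Z(0,0)<0$, while $Z>0$ at $(\pi/2,0)$, $(0,\pi/2)$ and $(\pi/2,\pi/2)$.

We now use a standard winding number argument. If $Z$ had no zero, conjugate symmetry would make the winding number of $Z(\cdot,0)$ over one period odd, and that of $Z(\cdot,\pi/2)$ even. Varying $\eta$ would give a homotopy between these loops, a contradiction. Thus $Z$ has a zero $(\xi,\eta)$.

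If $\sin\eta=0$ at this zero, then $\Phi(\xi)$ is real. But $\operatorname{Im}\Phi(\xi)=\frac12\sinh(x_{12}+x_{34})\sin2\xi$, so almost surely $\xi\in(\pi/2)\mathbb Z$. We have just seen that $Z\ne0$ at such points. The case $\sin\xi=0$ is excluded in the same way, and Lemma 5.1 applies. □

## 6. Consequences for HR Image Reconstruction

We first determine when model (1) recovers the ideal image from exact data. Only $L=2$ is relevant here, since $A_0$ is already singular for $L\ge4$.

**Corollary 6.1.** *Let $L=2$ and fix $\tau>0$. If $|\varepsilon|<\delta_n$ and $c=A_\varepsilon\bar u$ with $\bar u\in[0,255]^{n\times n}$, then the minimizers of (1) tend to $\bar u$ as $\mu\to0$. For some pattern with $|\varepsilon|=\delta_n$, two distinct images in this box have identical data. For large $n$ their root mean square distance exceeds $90$ gray levels.*

*Proof.* At a minimizer the fidelity term is at most $\mu\|\bar u\|_{\rm TV}$. This term is continuous and nonnegative, and it vanishes only at zero residual. Every cluster point $u$ as $\mu\to0$ therefore satisfies $A_\varepsilon u=c$, and Theorem 4.2 gives $u=\bar u$.

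For the second claim, take (10) with $\theta=2\pi/n$, $a_0=b_0=2\delta_n$ and $r=0$, so that $\gamma=1$. For any real null vector $u'\ne0$, the two images $127.5\,(1\pm u'/\|u'\|_\infty)$ have the same data. By the formula in Lemma 3.2, the real part of $-itu$ is

$$(-1)^j\big(\cos\theta(j+k)-\cos\theta k\big)-(-1)^k\big(\sin\theta(j+k)-\sin\theta j\big)+O(1/n).$$

Its mean square tends to $2$, and its modulus is at most $4+O(1/n)$. Finally, $255\sqrt2/4>90$. □

Next, a fast transform method does exist for the unregularized $2\times2$ system.

**Proposition 6.2.** *If $L=2$ and $A_\varepsilon$ is nonsingular, then $A_\varepsilon^{-1}$ and $(A_\varepsilon^TA_\varepsilon)^{-1}$ can be applied exactly in $O(n^2\log n)$ arithmetic operations.*

*Proof.* By Lemma 2.1, all diagonal blocks are invertible. Solve $Pv=c$ by substitution through the three groups of blocks. Each stage needs one residual, $O(n)$ fast Fourier transforms of length $N$, at most $N^2$ systems of order four, and $O(n^2)$ further operations. Then invert $S$ along rows and columns by $u(1)=v(0)$ and $u(j+1)=2v(j)-u(j)$. Transposing these linear steps applies $A_\varepsilon^{-T}$ at the same order of cost. □

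Regularized methods need systems with the matrix $K:=A_\varepsilon^TA_\varepsilon+\alpha I$, $\alpha>0$. A *cosine preconditioner* is any positive definite matrix $Q$ that is diagonal in the cosine basis. It may depend on $\varepsilon$ and $\alpha$. We write $\operatorname{cond}(Q^{-1}K)$ for the ratio of the extreme eigenvalues.

**Theorem 6.3.** *Let $L$ be even, $0<\delta<1/2$ and $\alpha>0$.*

1. *If $|\varepsilon|\le\delta$, then $Q:=A_0^TA_0+(\alpha+144\nu^2)I$ satisfies $\operatorname{cond}(Q^{-1}K)\le13+2160\,\nu^2/\alpha$.*
2. *If $\delta\ge\delta_n$, there is a pattern with $|\varepsilon|\le\delta$ for which every cosine preconditioner satisfies $\operatorname{cond}(Q^{-1}K)\ge1+1600^{-2}\nu^2/\alpha$.*

*Proof.* For a unit vector $u$, put $x=\|A_0u\|$, $y=\|A_\varepsilon u\|$ and $z=12\nu$. By (7), $y\le(3x+z)/2$ and $x\le2y+z$. Hence $y^2\le\frac52(x^2+z^2)$ and $x^2\le5(y^2+z^2)$. These give $K\preceq\frac52Q$ and $Q\preceq(5+864\nu^2/\alpha)K$, which proves part 1.

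For part 2, take the pattern and the image $u$ of Theorem 3.4. We claim that every vector $\phi$ of the cosine basis satisfies

$$\|A_\varepsilon\phi\|\ge\tfrac1{10}\|A_0\phi\|.\tag{14}$$

On each of the four parity classes of $(j,k)$, the errors are constant and

$$A_\varepsilon(c_\xi\otimes c_\eta)=\big(h(\xi)c_\xi-ag(\xi)s_\xi\big)\otimes\big(h(\eta)c_\eta-bg(\eta)s_\eta\big).$$

If $\xi\notin\{0,\pi/2\}$, a geometric sum with ratio $e^{4i\xi}$ shows that $c_\xi$ and $s_\xi$ are orthogonal on each parity class of $j$. If $\xi=0$, then $s_\xi=0$. If $\xi=\pi/2$, then $|g(\xi)s_\xi|=|h(\xi)c_\xi|$ pointwise. In every case, the norm of the first factor on the class is at least $1-|a|\ge1/5$ times that of $h(\xi)c_\xi$. For the second factor the corresponding constant is $1-|b|\ge1/2$. This proves (14).

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $Q^{-1}K$. Since $Q$ and $A_0$ are diagonal in the cosine basis,

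$$\alpha\|u\|^2=u^TKu\ge\lambda_-\sum_\phi\hat u_\phi^2\,\phi^TQ\phi\ge\frac{\lambda_-}{\lambda_+}\sum_\phi\hat u_\phi^2\,\phi^TK\phi\ge\frac{\lambda_-}{\lambda_+}\Big(\frac{\|A_0u\|^2}{100}+\alpha\|u\|^2\Big).$$

Now use $\|A_0u\|\ge\nu\|u\|/160$. □

The same estimates quantify the smallness assumption in [8] for the preconditioner $Q_0:=A_0^TA_0+\alpha I$. Put $s:=\nu/\sqrt\alpha$. If $s\le1/4$, then (6) gives $\|(A_\varepsilon-A_0)u\|^2\le6s\,u^TQ_0u$, so every eigenvalue $\lambda$ of $Q_0^{-1}K$ satisfies $|\sqrt\lambda-1|\le\sqrt{6s}$. Conversely, if $\delta\ge\delta_n$, Theorem 3.4 gives a pattern with an eigenvalue at most $(1+s^2/160^2)^{-1}$.

For fixed $L$ and $\delta\ge\delta_n$, the whole spectrum therefore tends to $1$, uniformly over patterns, exactly when $\delta=o(\alpha^{1/4})$. The norm estimate of [7] by itself requires $\delta=o(\alpha^{1/2})$.

## 7. Conclusion

For even $L$ and the Neumann boundary condition, displacement errors first destroy information at size asymptotic to $\pi/(2n)$ as $N\to\infty$. From that size on, the worst loss has order $\min\{\delta^2,\delta/L\}$, and the same quantity governs the best cosine preconditioner. The numerical constants in Theorems 3.4 and 6.3 have not been optimized. We have not determined the exact threshold for $L\ge4$ at finite $N$, or the limiting probability in Theorem 5.2.

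## References

[1] N. K. Bose and K. J. Boo. High-resolution image reconstruction with multisensors. International Journal of Imaging Systems and Technology, 9(4):294–304, 1998.

[2] R. H. Chan, S. D. Riemenschneider, L. Shen, and Z. Shen. Tight frame: an efficient way for high-resolution image reconstruction. Applied and Computational Harmonic Analysis, 17(1):91–115, 2004.

[3] P. Felzenszwalb. Deconvolution with a box. arXiv:2407.11685, 2024.

[4] A. Feuer and G. C. Goodwin. Reconstruction of multidimensional bandlimited signals from nonuniform and generalized samples. IEEE Transactions on Signal Processing, 53, 2005.

[5] M. I. Kadec. The exact value of the Paley–Wiener constant. Doklady Akademii Nauk SSSR, 155:1253–1254, 1964.

[6] W. Long, Y. Lu, L. Shen, and Y. Xu. High-resolution image reconstruction: an $\mathrm{env}_{\ell^1}$/TV model and a fixed-point proximity algorithm. International Journal of Numerical Analysis and Modeling, 14(2):255–282, 2017.

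[7] M. K. Ng and N. K. Bose. Analysis of displacement errors in high-resolution image reconstruction with multisensors. IEEE Transactions on Circuits and Systems I, 49(6):806–813, 2002.

[8] M. K. Ng, R. H. Chan, T. F. Chan, and A. M. Yip. Cosine transform preconditioners for high resolution image reconstruction. Linear Algebra and its Applications, 316:89–104, 2000.

[9] A. Papoulis. Generalized sampling expansion. IEEE Transactions on Circuits and Systems, 24(11):652–654, 1977.

[10] S. Prasad. Digital superresolution and the generalized sampling theorem. Journal of the Optical Society of America A, 24(2):311–325, 2007.

[11] A. Yu and A. Townsend. On the stability of unevenly spaced samples for interpolation and quadrature. arXiv:2202.04722, 2022.
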